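# Two Views Suffice: Minimax Analysis of Unsupervised Risk Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The risk of a classifier can be estimated from unlabeled data when the input splits into three views that are independent given the label. Steinhardt and Liang (2016), who proved this for additive losses, asked whether two views suffice for an upper bound on the risk. We show that they do, for any number of classes and without additivity. Our bound has a closed form: it exchanges views between two unlabeled examples and weights the resulting losses using the inverse of a comparison matrix. Beyond conditional independence, its validity needs only a condition on the unlabeled distribution. For bounded losses, a finite-sample version overestimates the risk by a minimax optimal amount that does not grow with the number of classes. We also construct a confidence bound that converges to the least valid upper bound for every distribution, and prove that approximating this limit is NP-hard.

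## 1 Introduction

A deployed classifier often meets data that differ from its training data, and these data usually come without labels. Evaluating it then requires some structure that survives the shift. A classical candidate is conditional independence (CI): the input consists of several views, such as audio and video, that are independent given the label.

Steinhardt and Liang (2016) show that three such views determine the risk, up to a renaming of the classes, if the loss is additive across views and a rank condition holds. Their tensor method needs the third view, since with two views the risk is in general not identified. Among their open questions is the following:

> Given only two independent views, can one obtain an upper bound on the risk $R(\theta)$?

Two views are the standard setting of co-training and of self-supervised learning. However, the two-view bounds we know of concern the 0-1 error of a rule that reads a single view (Dasgupta et al., 2001; Abney, 2002). They do not cover, for example, the log loss of a model that combines the views. Charging every input its worst label gives a trivial bound, so a full answer must also say how small a valid bound can be. This paper studies both the construction of a bound and its optimality.

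**Model Setup.** Let $X=(X_1,X_2)\in\mathcal X_1\times\mathcal X_2$, where both $\sigma$-fields are countably generated. Let $Y\in[k]$, with $k\ge2$ known.

**Definition 1.** $\mathcal Q_k$ is the set of laws $Q$ of $(X_1,X_2,Y)$ under which $X_1$ and $X_2$ are independent given $Y$. A law $Q\in\mathcal Q_k$ whose $X$-marginal is $P$ is an *explanation* of $P$.

Write $\pi_j=Q(Y=j)$ and $\pi_{\min}=\min_j\pi_j$. The model under evaluation enters through a known measurable loss $L(x_1,x_2,y)\ge0$. For a permutation $\sigma$ of $[k]$, put
$$R_\sigma(Q)=\mathbb E_QL(X,\sigma(Y)),\qquad R=R_{\rm id},\qquad \widetilde R=\min_\sigma R_\sigma .$$
Unlabeled data cannot reveal the names of the classes. Like Steinhardt and Liang, we therefore target the optimistic risk $\widetilde R$. We also give a condition under which our bounds hold for $R$ itself.

**Definition 2.** A statistic $\widehat U$ of $n$ i.i.d. unlabeled pairs is a *level-$\delta$ certificate* if $\mathbb P_Q(\widehat U\ge\widetilde R(Q))\ge1-\delta$ for every $Q\in\mathcal Q_k$.

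The benchmark for a certificate is
$$U^*(P)=\sup\{\widetilde R(Q):Q\text{ is an explanation of }P\}.$$

**Contributions.** First, we give a closed-form upper bound on the risk for every nonnegative loss and every $k$ (Theorem 2).

Second, we turn it into a polynomial-time certificate for bounded losses. Suppose each view recognizes a fraction $p$ of each class, with contamination $\kappa$. Then the certificate exceeds the risk by $O(\kappa+1/(p\sqrt n))$ (Theorem 3), and no certificate has a better rate (Theorem 1). The certificate does not know $p$ or $\kappa$, and it remains valid when the supposition is false.

Finally, we attain $U^*(P)$ in the limit for every $P$ that has an explanation (Theorem 4). This cannot be done efficiently in general, because distinguishing $U^*(P)=0$ from $U^*(P)\ge1/7$ is NP-hard (Theorem 5).

## 2 Related Works

**Unsupervised Risk Estimation.** Estimating the error rates of conditionally independent raters goes back to Dawid and Skene (1979); see also Jaffe et al. (2015). Identification there needs three raters, just as Steinhardt and Liang (2016) need three views. Balasubramanian et al. (2011) instead use Gaussian scores and a known label distribution.

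**Two-View Learning.** In the co-training model of Blum and Mitchell (1998), Dasgupta et al. (2001) and Abney (2002) bound the error of a single-view rule by its disagreement with a rule on the other view. The former is the closest work to ours, and the pigeonhole step that opens our Lemma 1 is essentially theirs. Their rules may abstain, but their bound is then uninformative on the abstentions. We use abstaining rules to evaluate an arbitrary model on the whole population.

Under CI, the regression of one view on the other is linear in the label posterior (Ando and Zhang, 2007; Lee et al., 2021). Xing et al. (2022) use this to recover the posterior in binary parametric models and to generate pseudolabels for a second loss. Proposition 1 uses the same identity. Nearly pure regions, called anchors, are familiar from topic models (Arora et al., 2012) and label noise (Blanchard et al., 2016). There they are assumed in order to identify the model, whereas here they affect only tightness.

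**Partial Identification and Nonnegative Factorization.** Hall and Zhou (2003) describe the explanations of a two-view law when $k=2$, and Henry et al. (2014) study identified sets of general finite mixtures. Donoho (1988) studies functionals that admit only one-sided inference. Our hardness proof uses the nested-simplex formulation and the two-state gadget strategy of Vavasis (2009). The gadget is the hexagon example of Laurberg et al. (2008), analyzed by a circle argument as in Huang et al. (2014). Our instances always admit a factorization, and the hard question concerns the other factorizations.

## 3 Minimax Lower Bound

An *anchor system* consists of disjoint sets $A_1,\dots,A_k\subset\mathcal X_1$ and disjoint sets $B_1,\dots,B_k\subset\mathcal X_2$. For example, $A_j$ may be the region where a model of the first view confidently predicts $j$. Write $\alpha_j=P(X_1\in A_j)$ and $\beta_j=P(X_2\in B_j)$. We measure tightness under the following condition.

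**Assumption 1.** For every $j$, we have $\pi_j>0$ and:

1. $Q(X_1\in A_j\mid Y=j)\ge p$ and $Q(X_2\in B_j\mid Y=j)\ge p$, where $p>0$;
2. $Q(Y\ne j\mid X_1\in A_j)\le\kappa$ and $Q(Y\ne j\mid X_2\in B_j)\le\kappa$;
3. $\sum_{i\ne j}\pi_i\,Q(Y=j\mid X_2\in B_i)\le\kappa\pi_j$.

Condition 1 concerns coverage and condition 2 concerns purity. Condition 3 prevents one small class from supplying most of the contamination. Nothing is assumed outside the anchors, which may cover only a small part of the population.

**Theorem 1.** (I) If $P$ has an explanation, then every level-$\delta$ certificate satisfies $\mathbb P(\widehat U\ge U^*(P))\ge1-\delta$ under $P$.

(II) Let $k\ge2$, $p\le1/8$, $\kappa\le1/2$ and $np^2\ge1$. There are finite view spaces, an anchor system, a classifier with the 0-1 loss, and a law $Q\in\mathcal Q_k$ with the following properties. Assumption 1 holds, $\pi_{\min}\ge1/(2k)$, and $R(Q)=\widetilde R(Q)$. Moreover, every level-$0.1$ certificate satisfies, with probability at least $1/2$,
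$$\widehat U-R(Q)\ge\max\Big\{\kappa,\ \frac1{150\,p\sqrt n}\Big\}.$$

All proofs are in the appendix. The first term reflects a failure of identification. The second arises because the class proportions may be visible only in the roughly $np^2$ examples whose two views both fall in anchors.

**Remark 1.** A minimum sample size is also unavoidable. Let $k=2$, and let each view independently reveal $Y$ with probability $p$ and be blank otherwise. The constant majority classifier has error $\pi_{\min}$. But $P$ is within total variation $2p^2\pi_{\min}$ of the product of its marginals. That product is explained by a fair coin $Y$ independent of $X$, for which $\widetilde R=1/2$. So if $np^2\pi_{\min}\le1/5$, every level-$0.1$ certificate is at least $1/2$ with probability at least $1/2$.

## 4 Risk Upper Bound

### 4.1 A Closed-Form Bound

Choose bounded nonnegative functions $a_j(x_1)$ and $b_j(x_2)$ for $j\in[k]$, such as anchor indicators or softmax scores. Let $X'$ be an independent copy of $X$, and define
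$$C_{ij}=\mathbb E[a_i(X_1)b_j(X_2)],\qquad T_j=\mathbb E\big[L(X_1,X_2',j)\,b_j(X_2)\,a_j(X_1')\big].$$
Both depend only on $P$. In $T_j$, each of the two examples uses one view to suggest the label and contributes its other view to a hybrid input.

**Example 1 (Pure anchors).** Take anchor indicators and suppose $\kappa=0$. Given $X_2\in B_j$ and $X_1'\in A_j$, the hybrid $(X_1,X_2')$ is an exact draw from class $j$. Also $\pi_j=\alpha_j\beta_j/C_{jj}$, which is the capture–recapture formula. Hence $R=\sum_jT_j/C_{jj}$.

A certificate cannot take purity on trust. We show that replacing $1/C_{jj}$ by a larger observable weight removes the need to do so.

For a nonnegative square matrix $M$, let $\langle M\rangle$ be its comparison matrix, obtained by negating the off-diagonal entries (Ostrowski, 1937). Call $M$ *dominant* if $\langle M\rangle w>0$ for some vector $w>0$. Inequalities between vectors or matrices are entrywise. Dominance can be checked by linear programming, and for $k=2$ it just means $\det M>0$.

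**Theorem 2.** Suppose $C$ is dominant. Put
$$H_j=(\langle C\rangle^{-1})_{jj},\qquad U=\sum_{j=1}^kH_jT_j,\qquad s=\sum_{j=1}^kH_j\,\mathbb Ea_j\,\mathbb Eb_j-1 .$$
For every explanation $Q$ of $P$ there is a permutation $\sigma$, not depending on the loss, with the following properties.

(I) For every nonnegative loss, $\widetilde R(Q)\le R_\sigma(Q)\le U$.

(II) If $L\le1$, then $U\le R_\sigma(Q)+s$.

(III) If the matrix $(\mathbb E[b_j(X_2)\mid Y=y])_{y,j}$ is dominant, then $\sigma$ is the identity.

Under Assumption 1 with $\kappa<1/5$, the anchor indicators make both matrices dominant, and $s\le5\kappa/(1-5\kappa)$.

The slack $s$ is itself observable, so the unlabeled distribution also tells us how tight the bound is.

**Example 2 (Two noisy bits).** Let the views be uniform bits that disagree with probability $\Delta<1/2$. Take $A_j=B_j=\{j\}$, and let $L$ be the 0-1 loss of predicting $X_1$. Then $H_j=2(1-\Delta)/(1-2\Delta)$ and $T_j=\Delta/4$, so $U=\Delta+\Delta^2/(1-2\Delta)$. Since $Y=X_2$ is an explanation, $U^*\ge\Delta$. The bound is therefore optimal to first order.

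### 4.2 Finite Samples

Now let $0\le L\le1$ and use anchor indicators. Bounding the $k$ terms of $U$ separately would cost a factor $\sqrt k$. Algorithm 1 avoids this by estimating the weights with negligible bias, so that the errors average out across classes.

**Algorithm 1 (View-exchange certificate).**

*Input:* $n$ unlabeled pairs, an anchor system, and $\delta\in(0,1/2]$. Set $N=\lfloor n/3\rfloor$, $r=\lceil8\log(2/\delta)\rceil$, $m=\lfloor N/(3r)\rfloor$, $d=\lceil\log_2n\rceil$ and $\ell=\log(24k/\delta)$. Return 1 if $m<d$. Otherwise, form three disjoint parts of the data, each of size $N$.

1. On the first part, set $w_j=\#\{X_1\in A_j\}/\#\{X_1\in A_j,X_2\in B_j\}$. Return 1 if a denominator vanishes. Let $\bar w=\max_jw_j$, and define
$$g_j(x)=w_j1_{A_j}(x_1)1_{B_j}(x_2)-1_{A_j}(x_1)\sum_{i\ne j}w_i1_{B_i}(x_2).$$
Write $c_j$ and $o_j$ for the population means of these two terms, and $D_j=c_j-o_j=(\langle C\rangle w)_j$.

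2. For a variable with values in $[0,b]$ and sample mean $\hat\mu$ on the second part, let $\mu^\pm=(\sqrt{\hat\mu}\pm\sqrt{b\ell/N})_+^2$. Compute $\alpha_j^+,\beta_j^+$ with $b=1$, and $c_j^\pm,o_j^\pm$ with $b=\bar w$. Set
$$D_j^\pm=c_j^\pm-o_j^\mp,\quad S_j=\bar w(c_j^++o_j^+),\quad\bar\alpha_j=\alpha_j^++\tfrac1m,\quad\bar\beta_j=\beta_j^++\tfrac1m .$$
Return 1 unless $2D_j^-\ge D_j^+>0$ and $2dS_j\le m(D_j^-)^2$ for all $j$. Set
$$V=\sum_j\Big(\frac{w_j\bar\alpha_j\bar\beta_j}{D_j^-}\Big)^2\Big(\frac1{\bar\alpha_j}+\frac1{\bar\beta_j}+\frac{4S_j}{(D_j^-)^2}\Big).$$

3. From the third part, form $r$ groups, each consisting of three blocks of $m$ examples. In each group, let $\widehat T_j$ be the average of $L(x_1,x_2',j)1_{B_j}(x_2)1_{A_j}(x_1')$ over all $x$ in the first block and $x'$ in the second. Let $M_i(f)$ be the average of $\prod_{x\in I}f(x)$ over all $i$-element subsets $I$ of the third block. Compute
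$$\Gamma_j=\frac1{D_j^+}\sum_{i=0}^dM_i\Big(1-\frac{g_j}{D_j^+}\Big),\qquad Z=\sum_jw_j\widehat T_j\Gamma_j .$$

*Output:* $\widehat U=(\text{median of the }r\text{ values of }Z)+2\sqrt{V/m}+1/n$.

The $M_i$ are normalized elementary symmetric polynomials, so the algorithm runs in polynomial time.

**Theorem 3.** Let $n\ge2$ and $0\le L\le1$.

(I) For every anchor system, Algorithm 1 is a level-$\delta$ certificate.

(II) There are universal constants $K_0,K_1$ such that the following holds. Under Assumption 1 with $\kappa\le1/28$ and $np^2\pi_{\min}\ge K_0\log n\,\log(1/\delta)$, with probability at least $1-\delta$,
$$R(Q)\le\widehat U\le R(Q)+28\kappa+K_1\sqrt{\frac{\log(1/\delta)}{np^2}} .$$

Together with Theorem 1, this shows that the minimax overestimate at constant confidence is of order $\kappa+1/(p\sqrt n)$, whatever the number of classes. By Remark 1, the sample size requirement is necessary up to logarithms already for $k=2$.

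**Where do the anchors come from?** After a distribution shift, a model's confident regions may no longer be pure. Purer regions can be found on a separate unlabeled sample, by regressing the scores of one view on the other view.

**Proposition 1.** Suppose $\pi_{\min}>0$, and that the following holds for every $j$.

- A score $f_j:\mathcal X_2\to[0,1]$ satisfies $\mathbb E[f_j\mid Y=j]\ge\mathbb E[f_j\mid Y=y]+\gamma$ for all $y\ne j$, where $\gamma>0$.
- A function $\hat\phi_j$ is within $\varepsilon$ in $L^2(P)$ of $\phi_j(x_1)=\mathbb E[f_j(X_2)\mid X_1=x_1]$.
- Some unknown set $A_j^*\subset\mathcal X_1$ of probability at least $q$ has $Q(Y\ne j\mid X_1\in A_j^*)\le\kappa_0$.

Let $A_j'$ be a superlevel set of $\hat\phi_j$ with probability in $[q/2,q]$, breaking ties by an independent random coordinate if needed. Put $A_j=A_j'\setminus\bigcup_{i\ne j}A_i'$. Assume the same conditions with the views exchanged, and construct $B_j$ likewise. Then Assumption 1 holds with
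$$p=\frac q4,\qquad\kappa=\frac{4(\kappa_0+3\varepsilon/\sqrt q)}{\gamma\pi_{\min}},$$
provided that $\kappa\le1$.

Suppose every single-view posterior has essential supremum 1, as happens for Gaussian classes with a common covariance and affinely independent means in each view. Then one can take $\kappa_0\to0$ as $q\to0$. With consistent regression and $q\to0$ slowly enough, the gap in Theorem 3 vanishes, so two views recover the risk itself.

### 4.3 The Least Upper Bound

If computation is not a concern, anchors can be dispensed with. Enumerate countable algebras $\{A^{(u)}\}_{u\ge1}$ and $\{B^{(v)}\}_{v\ge1}$ that generate the two $\sigma$-fields, with $A^{(1)}=\mathcal X_1$ and $B^{(1)}=\mathcal X_2$. Set
$$\varepsilon_n=\sqrt{\log\big(2n^2(kn^2+k!)/\delta\big)/(2n)} .$$
A labeling $\mathbf y\in[k]^n$ of the sample defines an empirical law $Q_{\mathbf y}$. Write $q^j_{uv}=Q_{\mathbf y}(A^{(u)}\times B^{(v)}\times\{j\})$. Call $\mathbf y$ *admissible* if
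$$|q^j_{uv}q^j_{11}-q^j_{u1}q^j_{1v}|\le4\varepsilon_n\quad\text{for all }j\le k\text{ and }u,v\le n .$$
Let $\widehat U_n^*=\varepsilon_n+\max\widetilde R(Q_{\mathbf y})$, with the maximum over admissible labelings. If there is none, let $\widehat U_n^*=1$.

**Theorem 4.** For $0\le L\le1$, the statistic $\widehat U_n^*$ is a level-$\delta$ certificate for every $n$. For every $P$ that has an explanation, $\widehat U_n^*\to U^*(P)$ almost surely.

By Theorem 1(I), no sequence of certificates converges to a smaller limit at any $P$. No rank, separation or continuity assumption is needed.

## 5 Additional Discussions

### 5.1 Computational Hardness

The certificate of Theorem 4 searches over all labelings. The next result shows that its guarantee is computationally hard to obtain.

**Theorem 5.** Given $k$, a rational matrix $P$ of rank $k$ that has an explanation, and a $\{0,1\}$-valued loss depending only on $(x_1,y)$, it is NP-hard to distinguish $U^*(P)=0$ from $U^*(P)\ge1/7$.

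Such a loss is additive in the sense of Steinhardt and Liang. Since one can sample from $P$, no certificate using polynomial time and samples comes within $1/8$ of $U^*(P)$ with probability $0.9$ on all instances, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Efficient certificates therefore need some condition, such as Assumption 1, to be tight.

### 5.2 Training without Labels

In Theorem 2, neither the weights nor the permutation depend on the loss. So one choice of $a_j,b_j$ bounds the risks of a whole family of losses $L_\theta$, and $U(\theta)$ is convex whenever $L_\theta$ is convex in $\theta$. For losses in $[0,1]$, any minimizer $\hat\theta$ of the population bound satisfies
$$R_\sigma(\hat\theta)\le U(\hat\theta)\le\inf_\theta R_\sigma(\theta)+s .$$
Because additivity is not required, this includes adversarial losses in which both views are perturbed jointly.

## 6 Conclusion

Two conditionally independent views suffice to bound the risk from unlabeled data. The least valid bound is statistically attainable but NP-hard to approximate. A closed-form bound is efficient to estimate, and it is minimax optimal in the presence of approximate anchors.

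Three limitations suggest further work. Our finite-sample results assume a bounded loss, although Theorem 2 does not. Theorem 4 comes without a rate. Finally, we assume exact CI and a known number of classes.

# Appendix

- Section A: four lemmas.
- Section B: proof for Section 3.
- Section C: proofs for Section 4.
- Section D: proof for Section 5.

## A Lemmas

We use a standard fact. Let $M=M_{\rm d}+M_{\rm o}$ be dominant with vector $w$, where $M_{\rm d}$ is the diagonal part. Then $M_{\rm d}^{-1}M_{\rm o}w<w$, so the Neumann series converges and
$$\langle M\rangle^{-1}=\sum_{i\ge0}(M_{\rm d}^{-1}M_{\rm o})^iM_{\rm d}^{-1}\ \ge\ M_{\rm d}^{-1}\ \ge\ 0.\tag{1}$$

**Lemma 1.** Let $C=FG^\top$ be dominant, where $F$ and $G$ are nonnegative $k\times k$ matrices. Exactly one ordering of the columns of $G$ makes $G^\top$ dominant. After applying this ordering to both $F$ and $G$,
$$F_{jj}G_{jj}\,(\langle C\rangle^{-1})_{jj}\ge1\quad\text{for all }j.$$

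*Proof.* Take $w>0$ with $\langle C\rangle w>0$. For each $i$,
$$0<(\langle C\rangle w)_i=\sum_yF_{iy}\Big(G_{iy}w_i-\sum_{j\ne i}G_{jy}w_j\Big),$$
so the bracket is positive for some $y=y(i)$. For a fixed $y$, it is positive for at most one $i$. Hence $i\mapsto y(i)$ is a bijection. Reorder the columns so that $y(i)=i$. Then $z=\langle G^\top\rangle w>0$, so $G^\top$ is dominant.

Dominance of $G^\top$ implies $\prod_yG_{yy}>\prod_yG_{\tau(y)y}$ for every permutation $\tau\ne{\rm id}$, because the weights cancel in the product. This proves that the ordering is unique.

Next,
$$\langle C\rangle\le\langle F\rangle\langle G^\top\rangle.\tag{2}$$
Indeed, entry $(i,j)$ on the right is a sum of the terms $\pm F_{iy}G_{jy}$. It is therefore at least $-C_{ij}$, and when $i=j$ all signs are positive.

By (2), $\langle F\rangle z\ge\langle C\rangle w>0$, so $F$ is dominant too. Multiply (2) on the left by $\langle C\rangle^{-1}$ and on the right by $\langle G^\top\rangle^{-1}\langle F\rangle^{-1}$. These factors are nonnegative by (1), so
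$$\langle C\rangle^{-1}\ge\langle G^\top\rangle^{-1}\langle F\rangle^{-1}\ge G_{\rm d}^{-1}F_{\rm d}^{-1}.\qquad\square$$

**Lemma 2.** Under Assumption 1, let $F_{iy}=Q(X_1\in A_i,Y=y)$, $G_{jy}=Q(X_2\in B_j\mid Y=y)$, $C=FG^\top$ and $w_j^*=\pi_j/\beta_j$. If $\kappa<1/2$, then $G^\top$ is dominant. Moreover, for all $i$,
$$(1-2\kappa)\alpha_i\le C_{ii}w_i^*\le\sum_jC_{ij}w_j^*\le(1+\kappa)\alpha_i,\qquad\sum_{j\ne i}C_{ij}w_j^*\le3\kappa\alpha_i .$$

*Proof.* Bayes' rule gives $G_{jy}w_j^*=\pi_jQ(Y=y\mid X_2\in B_j)/\pi_y$. Hence $G_{yy}w_y^*\in[1-\kappa,1]$ and $\sum_{j\ne y}G_{jy}w_j^*\le\kappa$, which gives dominance. Also $\sum_yF_{iy}=\alpha_i$ and $F_{ii}\ge(1-\kappa)\alpha_i$. Thus $\sum_jC_{ij}w_j^*\le(1+\kappa)\alpha_i$ and $C_{ii}w_i^*\ge(1-\kappa)^2\alpha_i$. Subtracting gives the last claim. $\square$

**Lemma 3.** Let $\hat\mu$ be the mean of $N$ i.i.d. variables in $[0,b]$ with expectation $\mu$, and define $\mu^\pm$ as in Algorithm 1. With probability at least $1-2e^{-\ell}$,
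$$\mu^-\le\mu\le\mu^+\qquad\text{and}\qquad|\mu^\pm-\mu|\le4\sqrt{\mu b\ell/N}+4b\ell/N .$$

*Proof.* Rescale so that $b=1$. By Theorem 1 of Hoeffding (1963), the tail of $\hat\mu$ beyond $t$, on either side of $\mu$, has probability at most $e^{-N\,{\rm kl}(t,\mu)}$. Since ${\rm kl}(t,\mu)\ge(\sqrt t-\sqrt\mu)^2$, we have $|\sqrt{\hat\mu}-\sqrt\mu|\le\sqrt{\ell/N}$ with the stated probability. This gives the inclusion, and also $|\sqrt{\mu^\pm}-\sqrt\mu|\le2\sqrt{\ell/N}$, which gives the second claim. $\square$

Let $\mathcal H\subset\mathbb R^3$ consist of the six permutations of $(0,1,2)$, and let $J=\frac23\mathbf 1\mathbf 1^\top-I$. Then $J$ is symmetric, $J^2=I$, $J\mathbf 1=\mathbf 1$, and $Jh=2\cdot\mathbf 1-h\in\mathcal H$ for $h\in\mathcal H$. The set $\mathcal H$ spans $\mathbb R^3$ and sums to $6\cdot\mathbf 1$. Hence
$$\xi\ne0\ \text{ and }\ h^\top\xi\ge0\text{ for all }h\in\mathcal H\quad\Longrightarrow\quad\mathbf 1^\top\xi>0.\tag{3}$$

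**Lemma 4.** Let $\xi_1,\xi_2,\xi_3$ be a basis of $\mathbb R^3$ whose cone contains $\mathcal H$. Suppose $h^\top\xi_a\ge0$ for all $a$ and all $h\in\mathcal H$. Then this cone is $\mathbb R_+^3$ or $J\mathbb R_+^3$.

*Proof.* By (3), we may scale the $\xi_a$ to lie in the plane $\mathbf 1^\top\xi=1$. Their triangle contains the regular hexagon with vertices $h/3$, whose inradius is $\rho=1/\sqrt6$. So its area is at least $3\sqrt3\rho^2$, the least area of a triangle containing a disc of radius $\rho$.

In this plane, the inequalities $h^\top\xi\ge0$ say that any two coordinates of $\xi$ differ by at most 1. They define the regular hexagon with vertices $e_a$ and $Je_a$, $a\in[3]$, whose circumradius is $2\rho$. A triangle in a disc of radius $2\rho$ has area at most $3\sqrt3\rho^2$, with equality only if it is equilateral and inscribed. So the $\xi_a$ are alternate vertices of this hexagon. $\square$

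## B Proof for Section 3

**Proof of Theorem 1(I).** Take explanations $Q_i$ with $\widetilde R(Q_i)\uparrow U^*(P)$. They all give the sample the same law. The events $\{\widehat U\ge\widetilde R(Q_i)\}$ decrease to $\{\widehat U\ge U^*(P)\}$, and each has probability at least $1-\delta$. $\square$

**Proof of Theorem 1(II).** We give one construction for each term and use the one whose term is larger.

*The term $\kappa$.* Let $Y$ be uniform on $[k]$ and $X_1=Y$. Let $X_2=Y$ with probability $1-\kappa$, and $X_2=Y+1\bmod k$ otherwise. Take $A_j=B_j=\{j\}$ and the classifier that predicts $X_1$. Assumption 1 holds and $R=0$. The same $P$ is also explained by $Y=X_2$, for which $\widetilde R=\kappa$. Now apply part (I).

*The sampling term.* Group the classes into $\lfloor k/2\rfloor$ pairs, each of probability $2/k$. A leftover class has probability $1/k$ and is always revealed by both views. Within a pair, the two classes have conditional probabilities $t$ and $1-t$, where $t\in[1/4,1/3]$. Each view independently reveals the class, with probability $p/t$ for the first class and $p/(1-t)$ for the second. Otherwise it shows only the name of the pair. Call this law $Q_t$.

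Take the revealing symbols as anchors. Then $Q_{1/4}$ satisfies Assumption 1 with no contamination, and $\pi_{\min}=1/(2k)$. The classifier reads the first view and predicts the revealed class, or else the second class of the pair. This is the Bayes rule for that view, so
$$\widetilde R(Q_t)=R(Q_t)=\frac{2\lfloor k/2\rfloor}{k}(t-p).$$

Conditionally on a pair, $X$ takes seven values, with probabilities
$$\frac{p^2}t,\quad\frac{p^2}{1-t},\quad p-\frac{p^2}t\ \text{(twice)},\quad p-\frac{p^2}{1-t}\ \text{(twice)},\quad1-4p+\frac{p^2}t+\frac{p^2}{1-t}.$$
Each is at least $p^2$ at $t=1/4$. Moving to $t=1/4+\varepsilon$ changes each by at most $18\varepsilon p^2$. So the $\chi^2$ divergence between the two unlabeled laws is at most $7\cdot18^2\varepsilon^2p^2$. By Pinsker's inequality, the laws of the samples are within total variation $34\varepsilon p\sqrt n$.

Take $\varepsilon=1/(100p\sqrt n)$. Under $Q_{1/4}$, with probability at least $0.9-0.34>1/2$,
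$$\widehat U\ge\widetilde R(Q_{1/4+\varepsilon})\ge R(Q_{1/4})+\tfrac23\varepsilon.\qquad\square$$

## C Proofs for Section 4

### C.1 Proof of Theorem 2

Let $F_{iy}=\mathbb E[a_i(X_1)1\{Y=y\}]$ and $G_{jy}=\mathbb E[b_j(X_2)\mid Y=y]$, with zero columns for any empty classes. By CI, $C=FG^\top$. Lemma 1 gives a bijection $j\mapsto y(j)$ with $H_jF_{j,y(j)}G_{j,y(j)}\ge1$. Let $\sigma$ be its inverse. It does not depend on $L$, and uniqueness in Lemma 1 gives (III).

Fix $j$ and put $y=y(j)$. The integrand of $T_j$ is nonnegative, so restricting it to the event $Y=Y'=y$ can only decrease $T_j$. Given this event, $X_1,X_2,X_1',X_2'$ are independent, and $(X_1,X_2')$ has the law of $X$ given $Y=y$. Therefore
$$T_j\ge\pi_y^2\,\mathbb E[a_j\mid Y=y]\,\mathbb E[b_j\mid Y=y]\,\mathbb E[L(X,j)\mid Y=y]=F_{jy}G_{jy}\,\mathbb E[L(X,j)1\{Y=y\}].$$
Multiplying by $H_j$ and summing over $j$ proves (I).

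Applying (I) to the loss $1-L$ gives $1-R_\sigma\le(1+s)-U$, which is (II).

For the last claim, let $w>0$ satisfy $\langle C\rangle w>0$. Since $w=\langle C\rangle^{-1}(\langle C\rangle w)$ and $\langle C\rangle^{-1}\ge0$,
$$H_j\le w_j/(\langle C\rangle w)_j.\tag{4}$$
By Lemma 2, $G^\top$ is dominant and $(\langle C\rangle w^*)_j\ge(1-5\kappa)\alpha_j>0$. So $C$ is dominant, and (4) gives $H_j\alpha_j\beta_j\le\pi_j/(1-5\kappa)$. Sum over $j$. $\square$

### C.2 Proof of Theorem 3

Part 1 bounds the mean of $Z$, and Part 2 bounds its variance. Part 3 proves validity, and Part 4 proves tightness.

Apply Lemma 3 conditionally on the first part of the data. Its conclusion holds for all $4k$ means in Step 2, except with probability $8ke^{-\ell}=\delta/3$. Condition on the first two parts and assume this event. The output 1 is always valid, so suppose the algorithm reaches Step 3. Then
$$0<D_j^-\le D_j\le D_j^+\le2D_j^-,\qquad\mathbb Eg_j^2\le\bar w(c_j+o_j)\le S_j .$$

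**Part 1.** Since all $D_j>0$, the matrix $C$ is dominant. Put $U_w=\sum_jw_jT_j/D_j$. Theorem 2(I) and (4), applied to both $L$ and $1-L$, give
$$R_\sigma\le U_w\le R_\sigma+\sum_j\frac{w_j\alpha_j\beta_j}{D_j}-1.\tag{5}$$
Let $\zeta_j=1-D_j/D_j^+\in[0,1/2]$. Then
$$\mathbb E\Gamma_j=\frac1{D_j^+}\sum_{i=0}^d\zeta_j^i=\frac{1-\zeta_j^{d+1}}{D_j},\qquad\zeta_j^{d+1}\le\frac1n.$$
The statistic $\widehat T_j$ is unbiased for $T_j$ and independent of $\Gamma_j$. As $R_\sigma\le1$, it follows that
$$R_\sigma-1/n\le(1-1/n)U_w\le\mathbb EZ\le U_w.\tag{6}$$

**Part 2.** We show that ${\rm Var}\,Z\le V/m$. Write $\lambda_j=w_j/D_j^-$.

First, $\mathbb E[Z\mid\widehat T]$ is a two-sample average of a kernel $h$ with
$$0\le h(x,x')\le\sum_j\lambda_j1_{B_j}(x_2)1_{A_j}(x_1').$$
The Hoeffding decomposition and the disjointness of the anchors give
$${\rm Var}\,\mathbb E[Z\mid\widehat T]\le\frac{\mathbb E(\mathbb E[h\mid X])^2+\mathbb E(\mathbb E[h\mid X'])^2}m+\frac{\mathbb Eh^2}{m^2}\le\frac1m\sum_j\lambda_j^2\alpha_j\beta_j\Big(\alpha_j+\beta_j+\frac1m\Big).\tag{7}$$

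Second, put $\tilde g_j=g_j-D_j$. Expanding the products gives
$$M_i\big(1-g_j/D_j^+\big)=\sum_{u=0}^i\binom iu\zeta_j^{i-u}(-D_j^+)^{-u}M_u(\tilde g_j).$$
Hence $\Gamma_j=\sum_{u=0}^d\gamma_{ju}M_u(\tilde g_j)$, where
$$|\gamma_{ju}|\le(D_j^+)^{-u-1}\sum_{i\ge u}\binom iu\zeta_j^{i-u}=(D_j^+)^{-u-1}(1-\zeta_j)^{-u-1}=D_j^{-u-1}.$$
Products of centered functions over distinct subsets of the block are orthogonal. So for fixed numbers $t_j$,
$${\rm Var}\sum_jt_j\Gamma_j=\sum_{u=1}^d\binom mu^{-1}\Big\|\sum_jt_j\gamma_{ju}\tilde g_j^{\otimes u}\Big\|_{L^2(P^u)}^2 .$$
Centering each coordinate is an orthogonal projection, so replacing $\tilde g_j$ by $g_j$ can only increase these norms. The $g_j$ have disjoint supports, and $\binom mu\ge(m/u)^u$. With $\chi_j=S_j/(m(D_j^-)^2)\le1/(2d)$, we obtain
$${\rm Var}\sum_jt_j\Gamma_j\le\sum_j\frac{t_j^2}{D_j^2}\sum_{u=1}^d(u\chi_j)^u\le\sum_j\frac{t_j^2}{D_j^2}\,\chi_j\sum_{u\ge1}u2^{1-u}=4\sum_j\frac{t_j^2\chi_j}{D_j^2}.$$

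Take $t_j=w_j\widehat T_j$. Since $\widehat T_j$ is at most a product of two independent empirical frequencies,
$$\mathbb E\widehat T_j^2\le(\alpha_j^2+\alpha_j/m)(\beta_j^2+\beta_j/m)\le\bar\alpha_j^2\bar\beta_j^2 .$$
Therefore $\mathbb E\,{\rm Var}(Z\mid\widehat T)\le4\sum_j\lambda_j^2\bar\alpha_j^2\bar\beta_j^2\chi_j$. Adding (7) gives ${\rm Var}\,Z\le V/m$.

**Part 3.** By Chebyshev's inequality, each copy of $Z$ is within $2\sqrt{V/m}$ of $\mathbb EZ$ with probability at least $3/4$. By Hoeffding's inequality, the median is within this distance except with probability $e^{-r/8}\le\delta/2$. Then (6) yields
$$\widetilde R\le R_\sigma\le\widehat U\le U_w+4\sqrt{V/m}+1/n.\tag{8}$$
This proves (I).

**Part 4.** Now assume the hypotheses of (II). All implicit constants below are universal. Assumption 1 gives
$$\alpha_j,\beta_j\ge p\pi_j,\qquad C_{jj}\ge p^2\pi_j,\qquad w_j^*\le1/p .$$
We have $k\le1/\pi_{\min}\le n$, so $\ell=O(\log n\log(1/\delta))$. Thus both
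$$\eta=\frac{\ell}{Np^2\pi_{\min}}\qquad\text{and}\qquad\frac{d}{mp^2\pi_{\min}}$$
are $O(1/K_0)$. We take $K_0$ large. In particular, $m\ge d$.

Apply Lemma 3 to the $2k$ frequencies in Step 1. Except with probability $\delta/6$, each is within 10% of its mean. With Lemma 2, this gives $w_j/w_j^*\in[1/2,2]$. Hence $\bar w\le2/p$, $c_j+o_j\le3\alpha_j$, and
$$\frac{D_j}{w_j}=C_{jj}-\sum_{i\ne j}C_{ji}\frac{w_i}{w_j}\ge\frac{(1-2\kappa-12\kappa)\alpha_j}{w_j^*}=(1-14\kappa)\frac{\alpha_j\beta_j}{\pi_j}.\tag{9}$$
In particular, $D_j\ge\alpha_j/4$.

Since $\bar w\ell/N\le2\eta\alpha_j$, Lemma 3 places $c_j^\pm$ and $o_j^\pm$ within $O(\sqrt\eta\,\alpha_j)$ of $c_j$ and $o_j$. Therefore
$$D_j^-\ge\alpha_j/8,\qquad D_j^+\le2D_j^-,\qquad\frac{S_j}{(D_j^-)^2}=O\Big(\frac1{p\alpha_j}\Big)=O\Big(\frac1{p^2\pi_j}\Big).$$
So all the checks in Step 2 pass. Similarly, $\bar\alpha_j\le2\alpha_j$ and $\bar\beta_j\le2\beta_j$, which gives $w_j\bar\alpha_j\bar\beta_j/D_j^-\le64\pi_j$. Consequently,
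$$V=O\Big(\sum_j\frac{\pi_j^2}{p^2\pi_j}\Big)=O(p^{-2}).$$

By Lemma 2 and Theorem 2(III), $\sigma$ is the identity. By (5) and (9),
$$U_w\le R+\frac{14\kappa}{1-14\kappa}\le R+28\kappa.$$
Substitute into (8) and use $m=\Omega(n/\log(1/\delta))$. The total failure probability is at most $\delta/6+\delta/3+\delta/2=\delta$. $\square$

### C.3 Proof of Proposition 1

Let $\mu_{jy}=\mathbb E[f_j\mid Y=y]$. By CI, $\phi_j(X_1)=\sum_y\mu_{jy}Q(Y=y\mid X_1)$. Hence
$$\gamma\,Q(Y\ne j\mid X_1)\le\mu_{jj}-\phi_j(X_1)\le Q(Y\ne j\mid X_1).$$
The set $A_j'$ is a superlevel set of $\hat\phi_j$, and its probability is at most that of $A_j^*$. So $\mathbb E[\hat\phi_j\mid A_j']\ge\mathbb E[\hat\phi_j\mid A_j^*]$. By Cauchy–Schwarz, replacing $\hat\phi_j$ by $\phi_j$ changes these two means by at most $\varepsilon\sqrt{2/q}$ and $\varepsilon/\sqrt q$. Therefore
$$Q(Y\ne j\mid A_j')\le\frac{\kappa_0+3\varepsilon/\sqrt q}\gamma=\frac{\kappa\pi_{\min}}4\le\frac1{4k}.$$
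It follows that
$$Q(X_1\in A_j,Y=j)\ge P(A_j')-\sum_iQ(X_1\in A_i',Y\ne i)\ge q/4,$$
and then $Q(Y\ne j\mid A_j)\le\kappa\pi_{\min}$. The same bounds hold for $B_j$, and together they imply all three conditions of Assumption 1. $\square$

### C.4 Proof of Theorem 4

*Validity.* Draw a labeled sample from $Q$. By Hoeffding's inequality, except with probability $\delta/n^2$, all $kn^2$ numbers $q_{uv}^j$ and all $k!$ permuted empirical risks are within $\varepsilon_n$ of their means. By CI, the true labeling is then admissible, and $\widehat U_n^*\ge\widetilde R(Q)$.

*Lower limit.* By Borel–Cantelli, almost surely an admissible labeling exists for all large $n$, and $\liminf\widehat U_n^*\ge\widetilde R(Q)$. These events depend only on the unlabeled sequence. Applying this to countably many explanations gives $\liminf\widehat U_n^*\ge U^*(P)$.

*Upper limit.* Call the sets $A^{(u)}\times B^{(v)}$ rectangles. For each $i\ge1$, choose linear combinations $L_i(\cdot,j)$ of rectangle indicators such that $\Delta_i=\max_j|L(\cdot,j)-L_i(\cdot,j)|$ has $P$-mean at most $1/i$. Almost surely, the empirical means of all rectangle indicators and of all $\Delta_i$ converge to their expectations. Fix such a sample path.

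Take maximizing labelings along a subsequence that attains $\limsup\widehat U_n^*$. By a diagonal argument, we may assume that every $q_{uv}^j$ converges. The limits define finitely additive set functions $\nu_j\ge0$ on the algebra generated by the rectangles, with $\sum_j\nu_j=P$. Each $\nu_j$ is dominated by $P$, so it is countably additive and extends to a measure. Admissibility gives
$$\nu_j(A\times B)\,\nu_j(\mathcal X_1\times\mathcal X_2)=\nu_j(A\times\mathcal X_2)\,\nu_j(\mathcal X_1\times B)$$
on rectangles. These form a generating $\pi$-system, so $\nu_j$ is a multiple of a product measure. Thus $Q(\cdot\times\{j\})=\nu_j$ defines an explanation of $P$.

Along the subsequence, every permuted empirical risk of $L_i$ converges to its value under $Q$. Replacing $L_i$ by $L$ changes each side by at most $1/i+o(1)$. Letting $i\to\infty$ gives $\limsup\widehat U_n^*=\widetilde R(Q)\le U^*(P)$. $\square$

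## D Proof for Section 5

**Proof of Theorem 5.** Take a 3-CNF formula on $z_1,\dots,z_N$ with three distinct variables in each clause. Add the literal $\neg z_0$ to every clause. The new formula is satisfied whenever $z_0=0$. It has a solution with $z_0=1$ if and only if the original formula is satisfiable. If $z_i$ occurs in clause $c$, write $i\in c$, and let $b(c,i)\in\{0,1\}$ be the value of $z_i$ that satisfies $c$.

**Part 1: the instance.** Let $\mathbb R^k$ be the orthogonal sum of three-dimensional spaces $E_0,\dots,E_N$ and one further line for each clause $c$, spanned by a unit vector $f_c$. For $v\in\mathbb R^3$, let $v^{(i)}$ denote its copy in $E_i$. Put $t=(3,0,0)$, so that $Jt=(-1,2,2)$.

The symbols of the two views are vectors in $\mathbb R^k$. Below, $h$ ranges over $\mathcal H$, $c$ ranges over the clauses, and $\Lambda$ is a positive integer chosen later.

- View 1 has the symbols $\Lambda h^{(0)}$; $\;h^{(i)}$ for $i\ge1$; $\;f_c$; and $v_c=f_c+\sum_{i\in c}(J^{b(c,i)}t)^{(i)}$.
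- View 2 has the symbols $h^{(i)}+2\sum_cf_c$ for $i\ge0$; $\;f_c$; and $u_*=\sum_i\mathbf 1^{(i)}+3\sum_cf_c$.

Set $P(v,u)\propto v^\top u$. Both families span $\mathbb R^k$, so this matrix has rank $k$. Part 2 shows that it is nonnegative.

Call a basis $\xi_1,\dots,\xi_k$ *feasible* if every view-1 symbol has nonnegative coordinates in it, and $u^\top\xi_y\ge0$ for every view-2 symbol $u$ and every $y$. A feasible basis gives the explanation
$$Q(v,u,y)\propto(\text{coordinate }y\text{ of }v)\cdot u^\top\xi_y .$$

Every explanation arises in this way. To see this, let $W_1,W_2$ have the symbols as rows. An explanation gives a factorization $W_1W_2^\top=FG^\top$ with nonnegative $k$-column factors. Since the rank is $k$, the matrices $F$ and $W_1$ have the same column space. So $F=W_1\Xi^{-\top}$ for an invertible $\Xi$, and then $G=W_2\Xi$. The columns of $\Xi$ form a feasible basis.

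**Part 2: solutions give feasible bases.** Given a solution $z$, take the vectors $(J^{z_i}e_a)^{(i)}$ for all $i$ and all $a\in[3]$, together with
$$\xi_c=f_c-\sum_{i\in c:\,z_i\ne b(c,i)}(J^{z_i}e_1)^{(i)} .$$

For view 1, the symbol $h^{(i)}$ has coordinates $J^{z_i}h\ge0$, and $f_c$ is a sum of basis vectors. The symbol $v_c$ has coordinate 1 on $\xi_c$. In a block $i\in c$, its coordinates are $t$ if the literal is true, and $Jt+e_1=(0,2,2)$ if it is false.

For view 2, all inner products with the block vectors are nonnegative. Also $f_{c'}^\top\xi_c\ge0$, and $(h^{(i)}+2\sum_{c'}f_{c'})^\top\xi_c\ge2-2=0$. Finally, $u_*^\top\xi_c$ equals 3 minus the number of false literals in $c$, which is nonnegative.

So the basis is feasible. Since a solution always exists, $P$ is a distribution and has an explanation.

**Part 3: feasible bases give solutions.** Every vector in a feasible basis has nonnegative $f_c$-components. Hence any basis vector used with a positive coefficient to represent $h^{(i)}$ has all its $f_c$-components equal to zero. By (3), each nonzero block component of such a vector has a positive sum. Components outside $E_i$ therefore cannot cancel, so the vector lies in $E_i$.

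As $\mathcal H$ spans $\mathbb R^3$, exactly three basis vectors lie in each $E_i$. By Lemma 4, their cone is $J^{z_i}\mathbb R_+^3$ for some $z_i\in\{0,1\}$.

Representing $f_c$ requires a basis vector whose $f_c$-component is positive and whose other clause components vanish. These vectors are distinct for distinct $c$, so they complete the basis. Scale them to the form $\xi_c=f_c-\sum_is_{ci}^{(i)}$, with $s_{ci}\in\mathbb R^3$.

Feasibility for $f_c$ gives $J^{z_i}s_{ci}\ge0$, so $\mathbf 1^\top s_{ci}\ge0$ for all $i$. If $i\in c$ and $z_i\ne b(c,i)$, feasibility for $v_c$ gives $J^{z_i}s_{ci}+(-1,2,2)\ge0$, so $\mathbf 1^\top s_{ci}\ge1$. Since
$$0\le u_*^\top\xi_c=3-\sum_i\mathbf 1^\top s_{ci},$$
at most three of the four literals in $c$ are false. Thus $z$ is a solution.

**Part 4: the loss.** Let $L(v,u,y)=1$ if $v=\Lambda h^{(0)}$ for some $h$, and either $y>3$ or $h_y=0$. Let $L=0$ otherwise. The six symbols $\Lambda h^{(0)}$ have total unnormalized mass $126\Lambda$, and the other symbols have polynomially bounded mass. Choose $\Lambda$, of polynomial size, so that these six symbols have probability at least $6/7$.

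Condition on $X_1$ being one of them. Then $Y$ is one of the three classes belonging to $E_0$, which we index by $a\in[3]$. The sum of all view-2 symbols has $E_0$-component $7\cdot\mathbf 1$. So the conditional probability of $(h,a)$ is $(J^{z_0}h)_a/18$.

If $z_0=0$, this probability is $h_a/18$, and naming class $a$ by the label $a$ gives zero risk.

If $z_0=1$, it is $(2-h_a)/18$. Class $a$ then contributes conditional loss $4/18$ if it is named $a$, $1/18$ if it gets another name in $[3]$, and $6/18$ otherwise. Hence $\widetilde R\ge\frac67\cdot\frac3{18}=\frac17$.

Therefore $U^*(P)=0$ if the original formula is unsatisfiable, and $U^*(P)\ge1/7$ if it is satisfiable. $\square$
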